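\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\TR}{\textsc{TensorRight}}
\newcommand{\op}[1]{\textsf{#1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\ite}[3]{\op{if}\ #1\ \op{then}\ #2\ \op{else}\ #3}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}

\title{Reindexing Axes: A Short Proof of the TensorRight Rank Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor compilers apply one graph rewrite to tensors of many ranks, whereas the usual SMT encoding checks it at a fixed rank. The main theorem behind \TR{} (Arora et al., POPL 2025) connects the two: a rule in its language that is valid up to a computable bound on the ranks is valid at all ranks. The original proof deletes one axis at a time and reaches the general case through five lemmas.

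We prove the theorem, with the same bound, by reindexing the axes of a counterexample once. The argument has no induction on ranks and treats all tensors and rank classes together. As in the original, singleton axes keep rank~1, and rules with reductions are compared term by term along a supplied bijection. An example shows that the theorem would be false if the sums were evaluated instead. Our proof also shows that checking the largest instance within the bound is enough, and a small change makes the bound linear in the number of tensor accesses.
\end{abstract}

\section{Introduction}

Tensor compilers such as \texttt{XLA} optimize a program by replacing subgraphs with cheaper equivalents. A rewrite rule is meant to be correct for any number of axes, yet it can hold for vectors and fail for matrices. Arora et al.~\cite{tr} address this problem with \TR{}. Their language groups axes into \emph{aggregated-axes}, and groups aggregated-axes that must have equal rank into \emph{rank classes}. For a rule $R$ and a class $c$, they compute
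\begin{equation}\label{eq:bound}
k_c=\textsc{InferBound}(R,c)=\max\Bigl(1,\ m_c+\sum_{X\text{ with an axis in }c}\binom{n_X}{2}\Bigr).
\end{equation}
Here $m_c$ counts the branch conditions involving $c$, and $n_X$ counts the accesses to the input tensor $X$, in the symbolic evaluation of $R$. Their main result~\cite[Theorem~2]{tr} says that $R$ is valid at all ranks if and only if it is valid whenever each class $c$ has rank at most $k_c$.

Their proof is the only one we know of. It lowers a counterexample from rank $k+1$ to rank $k$, one class at a time. This step is established by five lemmas, which successively allow many conditions, accesses, aggregated-axes, classes, and tensors. It also uses an algorithm that reconciles the projections of different aggregated-axes, and separate arguments for preconditions and for the validity of the right-hand side~\cite[Appendices~D--G]{tr}.

In this paper, we replace that development by one lemma. We keep the idea of Arora et al.\ that each false condition and each pair of accesses needs at most one axis as a witness. The simplification comes from two changes, both adapted from decision procedures (\S\ref{sec:related}).

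\paragraph{Representation.} We index maps by the positions of a rank class, so there are no per-axis projections to reconcile. We also regard the equality of two accesses as one more condition, so conditions and accesses are handled by the same argument.

\paragraph{Verification.} We compose every map with a function from new positions to old positions. Any function whose image contains the witnesses preserves the counterexample. Hence we reach the target ranks in one step, for all classes together.

\medskip
Our contributions are the following. Throughout, axes that an operator requires to be singletons are instantiated only at rank~1.
\begin{itemize}
\item We prove the theorem for rules without reductions, and show that one instance can replace the $\prod_c k_c$ instances (\S\ref{sec:general}). This includes the symbolic normal form, whose proof is omitted in~\cite{tr}.
\item From the same lemma we obtain the theorem for rules with reductions, in the term-by-term sense of~\cite{tr}. If no reduction lies under a branch and the supplied relation is a conjunction, its bijectivity can be checked at rank~1 (\S\ref{sec:red}).
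\item We show that $\binom{n_X}{2}$ can be replaced by $n_X-1$ in these results (\S\ref{sec:disc}).
\end{itemize}

\section{Overview}

We illustrate the argument on the rule \textsc{SliceDyUpSlice} of~\cite[\S2.3]{tr}. At an output access $A$, it claims
\[
(\ite{A\ge1}{0}{Y[A]})=(\ite{A\ge1}{0}{Y[2A]}),
\]
where $A\ge1$ means that every entry of $A$ is at least~1. At rank~3, the claim fails for $A=(0,0,1)$ and any $Y$ with $Y[A]\ne Y[2A]$. The failure rests on two conditions being false: $A\ge1$, which position~1 refutes, and $A=2A$, which position~3 refutes.

Now form a new access, and likewise new shapes and attributes, by listing the old positions $1,3$. We get $A'=(0,1)$, for which both conditions are still false. Since $A'\ne2A'$, we may set $Y'[A']=Y[A]$ and $Y'[2A']=Y[2A]$. All range constraints still hold, because each new position is a copy of an old one. This is a counterexample at rank~2. The list $1,3,3,3$ gives one at rank~4 in the same way.

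\section{Rewrite Rule Representation}

We restate the language of~\cite{tr} in positional notation. A rule has finitely many aggregated-axes, which we call \emph{axes} from now on. Each belongs to one rank class. A class is \emph{singleton} if it contains the axis argument of an \op{iota} or a \op{concat}, or one of the concrete axes of a tensor literal.

\begin{definition}
A \emph{rank map} $r$ assigns an integer $r_c\ge1$ to each class $c$, with $r_c=1$ if $c$ is singleton. The \emph{positions} of $c$ are $[r_c]=\{1,\dots,r_c\}$.
\end{definition}

An axis $x$ of class $c$ stands for the named axes $(x,j)$ with $j\in[r_c]$. The canonical bijections between axes of one class preserve $j$. Thus a map on $x$, such as its sizes or strides, is a vector in $\mathbb Z^{r_c}$.

\begin{definition}
Let $u_1,\dots,u_n$ be map variables of class $c$, where $n\ge0$.
\begin{itemize}
\item A \emph{map term} of class $c$ denotes the vector $j\mapsto f(u_1(j),\dots,u_n(j))$, for a fixed $f:\mathbb Z^n\to\mathbb Z$.
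\item A \emph{fold} of class $c$ is a statement $\forall j\in[r_c].\ g(u_1(j),\dots,u_n(j))$, for a fixed predicate $g$ on $\mathbb Z^n$.
\item A \emph{condition} is a finite conjunction of folds, of any classes. It \emph{involves} $c$ if it contains a fold of class $c$ whose predicate is not identically true.
\end{itemize}
\end{definition}

Shapes, operator attributes, and accesses are tuples of map terms, one per axis. Arithmetic on tuples is entrywise, and a comparison must hold in every entry. So every comparison of tuples is a condition. In particular, the equality of two accesses to a tensor $X$ is a condition, and it involves only classes in which $X$ has an axis. Partial arithmetic operations are made total in any fixed way.

A rule has the form $\op{LHS}\Rightarrow_C\op{RHS}$, where the precondition $C$ is built from conditions with $\wedge$ and $\vee$. Rules are well formed: element types and axis sets match where required, and relabeling preserves classes. These requirements do not depend on the ranks.

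A \emph{valuation at $r$} gives a vector in $\mathbb Z^{r_c}$ to each map variable of class $c$, and a value to each scalar variable. To each tensor variable $X$ it gives a function on \emph{all} integer accesses over the axes of $X$. The tensor denoted by $X$ is the restriction of this function to the accesses within the declared shape. Every tensor of that shape arises in this way.

\section{Denotational Semantics}

Table~\ref{tab:sem} gives the semantics of the operators of~\cite[\S5 and Appendix~A]{tr} that perform no reduction.\footnote{The printed rule for \op{concat} takes its offset from the second operand. We take it from the first, so that accesses stay in range.} The remaining operators appear in \S\ref{sec:red}. An expression is \emph{defined} if its operands are defined and its side condition holds.

\begin{table}[t]
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
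\toprule
Expression & Side condition & Shape & Value at $A$\\
\midrule
variable or literal $X$ of shape $T$ & $T\ge0$ & $T$ & $X[A]$\\
$\op{const}(v,T)$ & $T\ge0$ & $T$ & $v$\\
$\op{iota}(T,x)$ & $T\ge0$ & $T$ & the single entry of $A_x$\\
$\op{expand}(e,T)$ & $T\ge0$ & $S\cup T$ & $e[A\text{ restricted to the axes of }e]$\\
\op{binary}, \op{select}, \op{clamp} & equal operand shapes & $S$ & a fixed function of $e[A],e'[A],\dots$\\
$\op{pad-low}(e,v,B)$ & $S+B\ge0$ & $S+B$ & $\ite{A\ge B}{e[A-B]}{v}$\\
$\op{pad}(e,v,B,E,P)$ & $P\ge0$, $B+N+E\ge0$ & $B+N+E$ & \op{if} $0\le A-B<N\wedge(P+1)\mid(A-B)$\\
 & & & \op{then} $e[(A-B)/(P+1)]$ \op{else} $v$\\
$\op{slice}(e,B,E,P)$ & $0\le B\le E\le S$, $P>0$ & $\lceil(E-B)/P\rceil$ & $e[B+AP]$\\
$\op{dy-slice}(e,B,T)$ & $0\le B<B+T\le S$ & $T$ & $e[A+B]$\\
$\op{dyup-slice}(e,e',B)$ & $0\le B<B+S'\le S$ & $S$ & \op{if} $0\le A-B<S'$\\
 & & & \op{then} $e'[A-B]$ \op{else} $e[A]$\\
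$\op{concat}(e,e',x)$ & $S=S'$ outside $x$ & $S'+O$ & $\ite{A\ge O}{e'[A-O]}{e[A]}$\\
$\op{reverse}(e,Z)$ & true & $S$ & $e[S-1-A\text{ on }Z,\ A\text{ elsewhere}]$\\
$\op{relabel}(e,\pi)$ & true & $S\circ\pi^{-1}$ & $e[A\circ\pi]$\\
\bottomrule
\end{tabular}
\caption{Operator semantics. $S$ and $S'$ are the shapes of $e$ and $e'$, and $e[a]$ abbreviates $\sem e[a]$. For \op{pad}, $N=S+(S-1)P$. For \op{concat}, $O$ equals $S$ on $x$ and $0$ elsewhere.}
\label{tab:sem}
\end{table}

\begin{definition}
A \emph{scalar term} is a fixed function, independent of the ranks, applied to finitely many \emph{arguments}. Each argument is one of the following:
\begin{itemize}
\item a \emph{read} $X[a]$, where $X$ is a tensor variable and $a$ is a tuple of map terms;
\item a condition;
\item a \emph{parameter}, that is, a scalar variable or a map variable of a singleton class.
\end{itemize}
\end{definition}

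This is the \op{scalarf} form of~\cite{tr}, where reads are called tensor accesses.

\begin{lemma}[Symbolic evaluation]\label{lem:eval}
Let $e$ be an expression without reductions, and let $A$ be a tuple of fresh map variables, one per axis of $e$. There are a condition $D_e$, a tuple of map terms $S_e$, and a scalar term $F_e(A)$ such that the following holds for every valuation at every rank map. The expression $e$ is defined exactly when $D_e$ holds. In that case its shape is $S_e$, and $\sem e[A]=F_e(A)$ whenever $0\le A<S_e$.
\end{lemma}

\begin{proof}
We use induction on $e$. In the row of Table~\ref{tab:sem} for $e$, replace the shape of each operand $d$ by $S_d$, and each $d[a]$ by $F_d(a)$. Let $D_e$ be the side condition conjoined with all the $D_d$, and read $S_e$ and $F_e$ from the last two columns.

These have the required forms. Every side condition and index test in the table is a condition, and every shape and access is a tuple of map terms. The values of \op{iota} and of literals are functions of parameters. Finally, map terms, conditions, and scalar terms are closed under substituting map terms for variables of the same class.

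If $D_e$ holds and $0\le A<S_e$, the branch that is taken accesses its operands within their shapes. So the induction hypothesis gives $\sem e[A]=F_e(A)$.
\end{proof}

\section{Verification of Rewrite Rules}

We first express the validity of a rule by formulas of one kind. We then show how a counterexample to any such formula moves between ranks.

\subsection{Proof Obligations}

\begin{definition}
An \emph{obligation} is a formula $H\to\Phi$, where $H$ is built from conditions with $\wedge$ and $\vee$, and $\Phi$ is a Boolean scalar term. It \emph{holds at $r$} if every valuation at $r$ satisfies it. Its \emph{width} in class $c$ is
\[
w_c=m_c+\sum_{X\text{ with an axis in }c}\binom{n_X}{2},
\]
where $m_c$ arguments of $\Phi$ are conditions involving $c$, and $n_X$ arguments of $\Phi$ are reads of $X$.
\end{definition}

A rule is \emph{valid at $r$} if, for every valuation at $r$ under which $C$ holds and \op{LHS} is defined, \op{RHS} is defined and denotes the same tensor. Write $\sL$ and $\sR$ for the two sides. By Lemma~\ref{lem:eval}, a rule without reductions is valid at $r$ exactly when these two obligations hold at $r$:
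\begin{align}
C\wedge D_\sL&\ \to\ D_\sR\wedge S_\sL=S_\sR,\label{eq:shape}\\
G&\ \to\ F_\sL(A)=F_\sR(A),\label{eq:value}
\end{align}
where $G$ abbreviates $C\wedge D_\sL\wedge D_\sR\wedge S_\sL=S_\sR\wedge 0\le A<S_\sL$.

The conclusion of \eqref{eq:shape} is a single condition, so its width is at most~1 in every class. The bound $k_c$ of \eqref{eq:bound} is, by its definition in~\cite{tr}, the maximum of~1 and the width of \eqref{eq:value}. Hence \emph{both obligations have width at most $k_c$}. Before counting, one may replace the conclusion of \eqref{eq:value} by any scalar term that is equivalent to it under $G$ at all ranks. This covers the merging of equal reads and conditions done in~\cite{tr}.

\subsection{The Bound for the General Case}\label{sec:general}

\begin{lemma}[Reindexing]\label{lem:reindex}
Let $r$ and $s$ be rank maps. If an obligation fails at $r$, and $s_c\ge\min(r_c,w_c)$ for every class $c$, then it fails at $s$.
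\end{lemma}

\begin{proof}
Let $\sigma$ be a valuation at $r$ that makes $H$ true and $\Phi$ false. Let $\Lambda$ consist of the conditions among the arguments of $\Phi$, together with the condition $a=b$ for each pair of reads $X[a],X[b]$ of the same tensor in $\Phi$. At most $w_c$ members of $\Lambda$ involve $c$.

Each member of $\Lambda$ that is false under $\sigma$ has a fold whose predicate fails at some position of its class. Mark one such position for each false member. Class $c$ then has at most $\min(r_c,w_c)\le s_c$ marked positions, so some function $h_c:[s_c]\to[r_c]$ has all of them in its image. Define a valuation $\tau$ at $s$ by keeping the scalar variables and setting
\[
\tau(u)=\sigma(u)\circ h_c\qquad\text{for each map variable $u$ of class $c$}.
\]
Parameters keep their values, since $h_c$ is the identity when $c$ is singleton.

A fold of class $c$ holds under $\tau$ exactly when its predicate holds under $\sigma$ throughout the image of $h_c$. So every true condition stays true, and therefore $H$ stays true. Every false member of $\Lambda$ stays false, because its marked position lies in the image.

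In particular, for reads $X[a],X[b]$ in $\Phi$, if $\sigma(a)\ne\sigma(b)$ then $\tau(a)\ne\tau(b)$. Hence the assignments
\[
\tau(X)[\tau(a)]=\sigma(X)[\sigma(a)]\qquad\text{for each read $X[a]$ in $\Phi$}
\]
do not conflict. Choose all other tensor entries arbitrarily. Every argument of $\Phi$ now has the same value under $\tau$ as under $\sigma$, so $\Phi$ is false under $\tau$.
\end{proof}

Let $\hat k$ be the largest rank map within the bounds: $\hat k_c=1$ if $c$ is singleton, and $\hat k_c=k_c$ otherwise.

\begin{theorem}\label{thm:main}
Let $R$ be a rule without reductions, and let $k_c=\textsc{InferBound}(R,c)$ for each class $c$. The following are equivalent:
\begin{enumerate}
\item[(i)] $R$ is valid at every rank map;
\item[(ii)] $R$ is valid at every rank map $r$ with $r_c\le k_c$ for all $c$;
\item[(iii)] $R$ is valid at $\hat k$.
\end{enumerate}
\end{theorem}

\begin{proof}
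Clearly (i) implies (ii), and (ii) implies (iii). Suppose $R$ is invalid at some $r$. Then \eqref{eq:shape} or \eqref{eq:value} fails at $r$. Its widths satisfy $\min(r_c,w_c)\le\min(r_c,k_c)\le\hat k_c$, so by Lemma~\ref{lem:reindex} it fails at $\hat k$.
\end{proof}

The induction step of the original proof~\cite[Lemma~1]{tr} is the case of Lemma~\ref{lem:reindex} in which $s_c=r_c-1\ge k_c$ for one class, and $s$ agrees with $r$ elsewhere.

\subsection{Rules with Reduction Operators}\label{sec:red}

We recall how \TR{} treats reductions~\cite[\S5, \S6.5, Appendices~A and~G]{tr}. The expression $\op{reduce}(\oplus,e,Z)$ removes the axes $Z$ from the shape $S$ of $e$. Its value at $A$ is the \emph{uninterpreted} element
\[
\op{Red}^{\oplus}_{\,I:\ 0\le I<S|_Z}\ e[A\cup I],
\]
where $I$ is a tuple of fresh map variables. The operator \op{dot} is composed of \op{expand}, \op{binary}, and \op{reduce}. The operator \op{conv} pads its operands and applies \op{conv-base}. The side condition and shape of \op{conv-base} are entrywise, like those in Table~\ref{tab:sem}. Its value is $\op{Red}^+$ of
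\[
e[A_b\cup I_f\cup(A_{sp}P+I_{sp})]\cdot e'[A_o\cup I_f\cup I_{sp}]
\]
over the feature and spatial indices $I_f,I_{sp}$ within the shape of $e'$. Here $P$ is the stride, and $A_b,A_o,A_{sp}$ are the batch, output-feature, and spatial parts of $A$.

\TR{} flattens these elements by moving a factor inside a sum, multiplying two sums, and merging nested reductions. It rejects a rule for which this does not suffice. These steps only multiply summands and conjoin ranges. So, for a supported rule, the induction of Lemma~\ref{lem:eval} presents the two sides at $A$ as
\[
\op{Red}^{\oplus}_{\,I:\ U(I)}\ f\qquad\text{and}\qquad\op{Red}^{\oplus}_{\,J:\ V(J)}\ g,
\]
where $U,V$ are conditions and $f,g$ are scalar terms. If a reduction lies under an \op{if}, a side has finitely many branches. Each branch has its own range and summand, and a guard that is a Boolean scalar term.

The user supplies a \emph{hint} $\rho(I,J)$ as a bijection between the two index sets. No grammar for hints is given in~\cite{tr}; since a hint serves as a hypothesis, we use that of preconditions. Obligation \eqref{eq:value} is replaced by
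\begin{equation}\label{eq:terms}
G\wedge U(I)\wedge V(J)\wedge\rho(I,J)\ \to\ f=g.
\end{equation}
With branches, there is one such obligation for each pair of branches, and its conclusion says that the two guards imply $f=g$. The bound $k_c$ counts the reads and conditions in all summands and guards. We call $R$ \emph{termwise valid at $r$} if \eqref{eq:shape} and all the obligations \eqref{eq:terms} hold at $r$. Wherever the hint is a bijection, this says that the two sides reduce the same multiset of values.

Part~(a) below is the theorem of~\cite{tr} for these rules, where the bijection is taken as given. Part~(b) is an addition. We call $\rho$ \emph{bijective at $r$} if it is a bijection under every valuation at $r$ that satisfies $G$.

\begin{theorem}\label{thm:red}
Let $R$ be a supported rule with reductions and a hint $\rho$.
\begin{enumerate}
\item[(a)] Statements (i)--(iii) of Theorem~\ref{thm:main} are equivalent for termwise validity.
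\item[(b)] Suppose that no reduction lies under an \op{if} and that $\rho$ is a condition. If $\rho$ is bijective when all ranks are~1, then it is bijective at every rank map.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Formulas \eqref{eq:shape} and \eqref{eq:terms} are obligations of width at most $k_c$, so the proof of Theorem~\ref{thm:main} applies unchanged.

(b) Bijectivity is expressed by the following two formulas and their mirror images:
\begin{align*}
G\wedge U(I)\wedge V(J)\wedge V(J')\wedge\rho(I,J)\wedge\rho(I,J')&\ \to\ J=J',\\
G\wedge U(I)&\ \to\ \exists J.\ V(J)\wedge\rho(I,J).
\end{align*}
The first conclusion is a condition. For the second, merge the folds of each class to write $V\wedge\rho$ as $\bigwedge_c\forall j.\ p_c(\bar u_c(j),J_c(j))$. Here $J_c$ lists the variables of $J$ of class $c$, and $\bar u_c$ lists the other variables of that class. The entries $J_c(j)$ can be chosen independently for different $(c,j)$. So the second conclusion is the condition $\bigwedge_c\forall j.\ \exists z.\ p_c(\bar u_c(j),z)$. All four formulas are thus obligations of width at most~1, and Lemma~\ref{lem:reindex} applies with every $s_c=1$.
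\end{proof}

\section{Discussion}\label{sec:disc}

The proof is complete. The remarks below concern the scope and the size of the bound.

\paragraph{Why Reductions Are Compared Termwise.}
Let $x$ be an axis of a non-singleton class $c$, and let $z$ be a singleton axis. Put
\[
N(u)=\op{reduce}(+,\op{const}(1,\{x\mapsto u,\ z\mapsto1\}),\{x\}).
\]
The only entry of this tensor is $\prod_j u(j)$. Consider the rule
\[
\op{reduce}(+,\op{concat}(N(u),N(v),z),\{z\})\ \Rightarrow_{u+v=1}\ \op{reduce}(+,N(1),\{z\}).
\]
It has no reads, and its only test is on the index along $z$, so all its bounds are~1. At rank~1, definedness forces $\{u,v\}=\{0,1\}$. Each side then has one summand, equal to~1, and the hint ``true'' is a bijection. At rank~2, the choice $u=(1,0)$, $v=(0,1)$ makes the left side~0 and the right side~1. Hence Theorem~\ref{thm:main} does not extend to evaluated sums, and the restriction on branches in Theorem~\ref{thm:red}(b) cannot be dropped.

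\paragraph{A Linear Bound.}
Lemma~\ref{lem:reindex}, and with it Theorems~\ref{thm:main} and~\ref{thm:red}, remains true with $n_X-1$ in place of $\binom{n_X}{2}$ for each tensor $X$ that is read. The marks for pairs of reads were used only to make distinct accesses to $X$ differ at a marked position. To achieve this, go through the distinct values $\sigma(a)$ of these accesses in turn. The earlier ones already differ pairwise on the marked positions, so the next one agrees there with at most one of them. One further mark, in a class where $X$ has an axis, separates those two. In total we use at most $n_X-1$ marks. This is a standard proof of Bondy's theorem~\cite{bondy}.

\section{Related Works}\label{sec:related}

\paragraph{Verification of Tensor Rewrites.}
The language, the normal form, the bound \eqref{eq:bound}, and the theorem are due to Arora et al.~\cite{tr}. So is the plan of preserving the arguments of the scalar function by retaining witness axes. We use their definitions but none of their lemmas. Axon~\cite{axon} adapts their SMT encoding to tensors of known rank. Liu et al.~\cite{atl} and Yang and Shan~\cite{einsum} verify tensor rewrites in proof assistants.

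\paragraph{Power Structures and Arrays.}
Map terms and folds are the terms and atomic formulas of a direct power of the integers. Such powers were studied by Feferman and Vaught~\cite{fv}, and pointwise maps are central to the array logic of de Moura and Bj{\o}rner~\cite{cal}. The closest precedent for our reindexing is the proof of Raya and Kun\v{c}ak~\cite[Theorem~1]{rk}. They keep one index for each negated atom and fill the other indices with copies of one component. Handling an uninterpreted function through the equalities among its arguments is Ackermann's reduction~\cite{ack}. Lemma~\ref{lem:reindex} combines these two known devices. Our contribution is to observe that together they give the whole rank bound.

\section{Conclusion}

We proved the rank bound of \TR{} from one reindexing lemma, with singleton axes fixed at rank~1 and reductions compared termwise, as in the original. The lemma treats definedness, shapes, values, and matched summands alike. It also shows that the largest instance within the bound decides all the others.

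\end{document}
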